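# Sharp Signal Thresholds for Variable Selection in Multivariate Varying-Coefficient Models with Shared Principal Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In studies of gene and environment interactions, the coefficient functions of a multivariate varying-coefficient model are often taken to be combinations of a few unknown principal functions. We determine how much this sharing helps variable selection. Consider $n$ observations, $q$ responses, $p$ covariates of which $s$ are relevant, and a fixed number $r\ge2$ of principal functions. Let $\kappa$ measure the roughness of the coefficient functions relative to their size. The smallest squared signal that permits fewer than $k$ selection errors is of order $n^{-1}\{(q+\log p)(\kappa/k+\log p)\}^{1/2}$. When $r=1$, the threshold for exact selection is this expression at $k=s$, so more relevant covariates make selection easier. Under the smoothness conditions of He, Lian, Ma and Huang, $\kappa$ is bounded, and their oracle property holds at a parametric signal level.

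These results assume bounded covariates with a sparse eigenvalue condition, sub-Gaussian errors, and a sample large enough to make an explicit spline remainder negligible. The lower bounds are for Gaussian errors, large $p$, $s\le p^\alpha$ with $\alpha<1$, and $k\le(s+1)/2$. Our procedures search over subsets and are not claimed to run in polynomial time.

**Keywords:** Hamming loss; Minimax lower bound; Oracle property; Polynomial splines

## 1 Introduction

A genetic variant may act on several phenotypes, and its action may change with an environmental exposure. The varying-coefficient model (Hastie and Tibshirani, 1993) describes such interactions without fixing their form. For responses $\mathbf Y_i\in\mathbb R^q$, covariates $\mathbf X_i\in\mathbb R^p$ (possibly including an intercept) and an exposure $T_i\in[0,1]$, it reads

$$\mathbf Y_i=\sum_{j=1}^pX_{ij}\mathbf f_j(T_i)+\mathbf E_i,\qquad i=1,\dots,n.\tag{1}$$

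To avoid estimating $pq$ unrelated curves, He et al. (2018) assumed that

$$\mathbf f_j(t)=\mathbf D_j\boldsymbol\beta(t),\qquad \mathbf D_j\in\mathbb R^{q\times r},\tag{2}$$

where $\boldsymbol\beta=(\beta_1,\dots,\beta_r)^{\mathrm T}$ consists of unknown orthonormal principal functions. The relevant set is $S_0=\{j:\mathbf D_j\ne\mathbf 0\}$, and $s=|S_0|$.

Their main result, Theorem 2, concerns principal functions of smoothness $d>1/2$ and splines of dimension $K$, with $Ks^2\log(Ks)=o(n)$. It gives a local minimizer of a penalized criterion that selects $S_0$ consistently and has squared error of order

$$\frac{r(sq+K-r)}n+\frac{sq}{K^{2d}},\tag{3}$$

provided that

$$\min_{j\in S_0}\|\mathbf f_j\|^2\gg\frac{Kq\log(Kpq)}n+\frac{r(sq+K-r)}n+\frac{sq}{K^{2d}}.\tag{4}$$

Condition (4) becomes more demanding as $s$ grows. Yet under (2), each relevant covariate carries information about the shape of the others.

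We replace (4) by a condition that is necessary and sufficient up to constants. Suppose that each $\mathbf f_j$ has Hölder constant at most $\kappa^d\|\mathbf f_j\|$, and let $\sigma$ be the noise level. Under the conditions of Section 2.5, and for fixed $r\ge2$, the squared signal needed to make fewer than $k$ errors is of order

$$\rho_k=\frac{\sigma^2}{n}\sqrt{(q+\log p)\Big(\frac\kappa k+\log p\Big)}.\tag{5}$$

The reason is that $k$ overlooked covariates leave behind a matrix of rank at most $r$. The cost $\kappa$ of finding its shape is paid once, not $k$ times. Exact selection corresponds to $k=1$. When $r=1$, exact selection is possible already at $\rho_s$.

High-dimensional varying-coefficient models have been studied by Lian and Ma (2013) and Klopp and Pensky (2015), among many others. Jiang et al. (2013) used shared principal functions with one response. Zhang et al. (2024) extended (2) to a Tucker decomposition and bounded the prediction error. We know of no earlier minimax selection threshold under (2).

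Sharp thresholds are known for unrelated signals; see Butucea and Stepanova (2017) for additive models and Butucea et al. (2023) for groups of Gaussian means. For groups of dimension $q\kappa$, the threshold has order $\sigma^2(\sqrt{q\kappa\log p}+\log p)/n$. Tolerating a small fraction of errors only changes $\log p$ to $\log(p/s)$. The part of (5) that involves $\kappa$ is smaller by a factor of order $\{k\min(q,\log p)\}^{1/2}$.

Our method combines several known ideas. We check a model by testing it against many enlargements, as in Baraud et al. (2003). We remove the noise variance through products of independent observations, as in Chen and Qin (2010). Scanning a leading eigenvalue over subsets comes from sparse principal component analysis (Berthet and Rigollet, 2013), whose information limit (Amini and Wainwright, 2009) corresponds to the case $q=r=1$, $k=s$ of (5). The different behavior of the two sides of a rectangular matrix was analyzed by Cai and Zhang (2018).

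Section 2 presents the method and its theory. Section 3 works out two smoothness classes, and Section 4 concludes. Proofs are in the Appendices.

## 2 Method

### 2.1 A Low-Rank Test Statistic

We write $\|\cdot\|$ for Euclidean, Frobenius and $L_2[0,1]$ norms, and $\|\cdot\|_{op}$ for the operator norm. Fix $d>0$ and put $m=\lceil d\rceil$. Let $L_j$ be the least constant such that

$$\|\mathbf f_j^{(m-1)}(t)-\mathbf f_j^{(m-1)}(t')\|\le L_j|t-t'|^{d-m+1}.$$

For $K$ a power of two, let $\mathcal P_K$ be the space of piecewise polynomials of degree less than $m$ on $K$ equal cells, and let $\Pi_K$ be the $L_2$ projection onto it. Taylor's theorem and the sup-norm boundedness of $\Pi_K$ give a constant $C_d\ge1$ such that

$$\sup_t\|\mathbf f_j(t)-\Pi_K\mathbf f_j(t)\|\le C_dL_jK^{-d}.\tag{6}$$

Define the spline remainder $b_K=rK^{-2d}\sum_jL_j^2$.

We fit in a large space $\mathcal P_M$, to keep the bias small, and test in a subspace $\mathcal V\subset\mathcal P_M$. Let $v=\dim\mathcal V$, let $\mathbf b(t)\in\mathbb R^v$ be an orthonormal basis of $\mathcal V$, and let $\Pi_{\mathcal V}$ be the projection onto $\mathcal V$.

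Take two disjoint subsamples $\mathcal I_1,\mathcal I_2$, each with at least $n/8$ observations. For disjoint sets $S$ and $J$ of covariates, fit (1) by least squares on $\mathcal I_h$, using the covariates in $S\cup J$ and coefficient functions in $\mathcal P_M^q$. Call the fitted functions $\widetilde{\mathbf f}_j$. Stack the matrices $\int\widetilde{\mathbf f}_j\mathbf b^{\mathrm T}$, $j\in J$, into a $|J|q\times v$ matrix $\mathbf B_h=\mathbf B_h(S,J)$. Our statistic is the smaller of the two cross-product matrices:

$$\boldsymbol\Gamma(S,J)=\begin{cases}\mathbf B_1\mathbf B_2^{\mathrm T},&|J|q\le v,\\ \mathbf B_1^{\mathrm T}\mathbf B_2,&|J|q>v.\end{cases}\tag{7}$$

### 2.2 Algorithms

Let $\bar s$ be an upper bound on $s$, and let $\lambda_1,\lambda_2,\dots$ be critical values.

**Algorithm 1.**

1. Call a set $S$ with $|S|\le\bar s$ *adequate* if $\|\boldsymbol\Gamma(S,J)\|_{op}\le\lambda_{|J|}$ for every $J$ disjoint from $S$ with $1\le|J|\le\bar s$.
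2. Let $\widehat S$ be an adequate set of least cardinality, or the empty set if none exists.
3. Choose $K\le M$. On the whole sample, fit the covariates in $\widehat S$ by least squares in $\mathcal P_K^q$. Arrange the coefficients in an orthonormal basis as a $|\widehat S|q\times mK$ matrix, and take its best approximation of rank at most $r$. This defines $\widehat{\mathbf f}_j$ for $j\in\widehat S$. Put $\widehat{\mathbf f}_j=\mathbf 0$ otherwise.

The second algorithm uses the covariates found first to learn a direction in which to look for the rest.

**Algorithm 2.** Split the sample into seven nearly equal parts.

1. Run Steps 1–2 of Algorithm 1 on parts 1 and 2, obtaining $\widetilde S$.
2. Form $\boldsymbol\Gamma=\boldsymbol\Gamma(\emptyset,\widetilde S)$ from parts 3 and 4. Let $\mathbf z$ be a unit eigenvector for the largest eigenvalue of $\boldsymbol\Gamma+\boldsymbol\Gamma^{\mathrm T}$. If $|\widetilde S|q>v$, put $\mathbf w=\mathbf z$. Otherwise, let $\mathbf w$ be the unit vector along $\mathbf B_5(\emptyset,\widetilde S)^{\mathrm T}\mathbf z$, computed from part 5.
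3. Run Steps 1–2 of Algorithm 1 on parts 6 and 7, with the one-dimensional test space spanned by $\mathbf w^{\mathrm T}\mathbf b(t)$, and return the selected set.

### 2.3 Tuning Parameters

Let $p\ge2$, $0<\delta\le1/2$ and $\Lambda=\log(p/\delta)$. Let $\bar b$ be an upper bound on $b_M$. For a sufficiently large constant $C_0$, set

$$\lambda_u=C_0\Big\{\frac{\sigma^2}n\sqrt{(uq+u\Lambda)(v+u\Lambda)}+\bar b\Big\},\tag{8}$$

and choose $M$ so that

$$n\ge C_0M\bar s\log^2(2\bar s)\log(Mp/\delta).\tag{9}$$

The ratio $\lambda_u/u$ decreases in $u$. The error covariance and the design distribution need not be known, apart from the constants in the conditions below.

### 2.4 Finite-Sample Analysis

The triples $(T_i,\mathbf X_i,\mathbf E_i)$ are independent and identically distributed. We assume the following.

**(C1)** The density of $T$ is bounded away from zero and infinity on $[0,1]$.

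**(C2)** The $|X_j|$ are bounded by a constant. For $|U|\le2\bar s$, the eigenvalues of $\mathbb E(\mathbf X_U\mathbf X_U^{\mathrm T}\mid T=t)$ are bounded away from zero and infinity, uniformly in $U$ and $t$.

**(C3)** $\mathbb E\{\exp(\mathbf u^{\mathrm T}\mathbf E)\mid T,\mathbf X\}\le\exp(\sigma^2\|\mathbf u\|^2/2)$ for all $\mathbf u\in\mathbb R^q$.

**(C4)** Representation (2) holds, $1\le s\le\bar s$, and every $L_j$ is finite.

The constants $c,C,C_0$ depend only on $d$ and the bounds in (C1)–(C2). The first two may change from line to line.

**Theorem 1.** *Assume (C1)–(C4), (9) and $b_M\le\bar b$. For the output of Algorithm 1, write $A=S_0\setminus\widehat S$ and $a=|A|$.*

*i. With probability at least $1-C\delta$, we have $|\widehat S|\le s$, $|\widehat S\triangle S_0|\le2a$, and*

$$\sum_{j\in A}\|\Pi_{\mathcal V}\mathbf f_j\|^2\le3r\lambda_a.\tag{10}$$

*ii. For every $t\ge1$, with probability at least $1-C\delta-2e^{-t}$,*

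$$\sum_{j=1}^p\|\widehat{\mathbf f}_j-\mathbf f_j\|^2\le C\Big\{\frac{r\sigma^2(sq+K+a\Lambda+t)}n+b_K+\sum_{j\in A}\|\mathbf f_j\|^2\Big\}.\tag{11}$$

No lower bound on the signal is assumed here, and $r$ may grow with $n$.

**Remark 1.** He et al. (2018) impose the eigenvalue condition only on $S_0$. A procedure that does not know $S_0$ needs more, since otherwise an irrelevant covariate could duplicate a relevant one. Condition (9) is nearly linear in $\bar s$, whereas their sample size condition is quadratic in $s$. It contains $\log p$, however, so it can be the stronger of the two when $p$ is very large.

### 2.5 Minimax Analysis

From now on $r$ is fixed, and constants may depend on it. For $\kappa\ge1$, let $\mathcal F(\theta,\kappa,L)$ be the class of coefficient functions of the form (2) with $|S_0|=s$ and

$$\|\mathbf f_j\|^2\ge\theta,\qquad L_j\le\min\{L,\ \kappa^d\|\mathbf f_j\|\}\qquad(j\in S_0).\tag{12}$$

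Take $\delta=1/p$, and let $M$ be the largest power of two satisfying (9). Put

$$b=\bar sL^2M^{-2d},\qquad\bar b=rb.$$

Take $\mathcal V=\mathcal P_{K_0}$, where $K_0$ is the least power of two with $C_dK_0^{-d}\le\kappa^{-d}/2$. Thus $K_0\ge\kappa$ and $v\asymp\kappa$. We need one more condition.

**(C5)** Such an $M$ exists, and $M\ge K_0$.

Write $\rho_\infty=\sigma^2\{(q+\log p)\log p\}^{1/2}/n$ for the limit of (5) as $k\to\infty$.

**Theorem 2.** *Assume (C1)–(C5). There is a constant $C_1$ such that, for each member of $\mathcal F(\theta,\kappa,L)$, with probability at least $1-C/p$ Algorithm 1 satisfies*

$$|\widehat S\triangle S_0|<k\quad\text{for every integer }k\ge1\text{ with }\theta\ge C_1(\rho_k+b/k).$$

The same selector serves all $k$. When every relevant covariate uses all the principal functions, the remaining errors can be removed.

**Theorem 3.** *Assume (C1)–(C5) and $b\le\rho_\infty$. Suppose that (12) holds with $\|\mathbf f_j\|$ replaced by the $r$th singular value $\sigma_r(\mathbf D_j)$; for $r=1$ this is (12) itself. There is a constant $C_2$ such that, if $\theta\ge C_2\rho_s$, Algorithm 2 returns $S_0$ with probability at least $1-C/p$.*

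The lower bound holds for every admissible design, even if its distribution is known.

**Theorem 4.** *Assume (C1), (C2) and (C5), with $s\le\bar s$ and $\mathbf E_i\sim N(\mathbf 0,\sigma^2\mathbf I_q)$ independent of the design. Let $s\le p^\alpha$ for a fixed $\alpha<1$, and let $\kappa^{2d}\theta\le L^2$. Suppose either that $r\ge2$ and $1\le k\le(s+1)/2$, or that $r=1$ and $k=\lfloor(s+1)/2\rfloor$. There are constants $c_1,p_0>0$, depending also on $\alpha$, such that if $p\ge p_0$ and $\theta\le c_1\rho_k$, then*

$$\inf_{\check S}\ \sup_{\mathcal F(\theta,\kappa,L)}\mathbb P\big(|\check S\triangle S_0|\ge k\big)\ge\tfrac12,$$

*where the infimum is over all selectors.*

**Remark 2.** Under the assumptions of Theorem 4, $\rho_k$ is therefore the minimax threshold for $r\ge2$ whenever $b\le k\rho_k$. For $r=1$ and $b\le\rho_\infty$, the transition occurs at $\rho_s$. Above a constant multiple of $\rho_s$, selection is exact. Below a constant multiple, at least $s/2$ errors are unavoidable in the worst case.

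## 3 Two Smoothness Classes

### 3.1 Smooth Principal Functions

He et al. (2018) assume that the $\beta_\nu$ have Hölder constants at most a fixed $L_0$, and that the rows of the $\mathbf D_j$ are bounded.

The first assumption forces $r$ to be bounded. Indeed, (6) gives a fixed $K$ with $\|\Pi_K\beta_\nu\|^2\ge1/2$ for all $\nu$, and Bessel's inequality yields $r/2\le mK$. Also $L_j\le\sqrt rL_0\|\mathbf f_j\|$. Hence (12) holds with bounded $\kappa$ and $L\asymp\sqrt q$.

Under (C1)–(C5), Theorems 1 and 2 then give exact selection with probability at least $1-C/p$, together with the rate (3) for fixed $\sigma$ and any $K\le M$, as soon as

$$\min_{j\in S_0}\|\mathbf f_j\|^2\ge C\Big\{\frac{\sigma^2(\sqrt{q\log p}+\log p)}n+\frac{\bar sq}{M^{2d}}\Big\}.\tag{13}$$

If $\bar s\asymp s$ and $K\le M$, condition (4) implies (13) for large $n$. For fixed $s$ and $q$, with $p$ a power of $n$ and $d>1/2$, condition (4) requires more than $(\log n/n)^{2d/(2d+1)}$. Condition (13) requires only a multiple of $\log n/n$.

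When $\rho_\infty\le L^2$, Theorem 4 with $\kappa=1$ shows that the first term of (13) cannot be reduced. Its proof then uses only constant coefficient functions, which satisfy the smoothness assumptions of He et al. (2018).

### 3.2 Smooth Coefficient Functions

Now assume only that $L_j\le L$, so that weak principal functions may be rough. Define

$$\theta_k=\rho_\infty+L^{2/(4d+1)}\Big\{\frac{\sigma^4(q+\log p)}{kn^2}\Big\}^{2d/(4d+1)}.\tag{14}$$

Suppose that $\theta_k\le L^2$, and put $\kappa=(L^2/\theta_k)^{1/(2d)}$. Substitution gives $\rho_k\asymp\theta_k$. Moreover, $L_j\le\kappa^d\|\mathbf f_j\|$ whenever $\|\mathbf f_j\|^2\ge\theta_k$. Under the conditions of Remark 2, the threshold for fewer than $k$ errors is thus $\theta_k$ when $r\ge2$. The threshold for exact selection is $\theta_s$ when $r=1$.

For example, fix $q$, $L$ and $\sigma$, take $d=2$, $\bar s=s=n^{1/3}$ and $p=n^2$, and ignore logarithms. Then $b\approx n^{-7/3}$ is negligible, and the squared signals required are as follows.

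| Goal | Squared signal |
|---|---|
| Exact selection under condition (4), sufficient | $n^{-2/3}$ |
| Exact selection, $r\ge2$, sharp | $n^{-8/9}$ |
| Fewer than $n^{1/4}$ errors, $r\ge2$, sharp | $n^{-1}$ |
| Exact selection, $r=1$, sharp | $n^{-1}$ |

## 4 Conclusion

Shared principal functions divide the nonparametric cost of selection by the number of errors tolerated. With one principal function, they divide the cost of exact selection by $s$. The estimation rate (3) is retained under a much weaker signal condition; we have not improved its order.

Three questions remain. We do not know whether the remainder $b$ is needed when it dominates, or how the threshold depends on a growing $r$. We also do not know whether (5) is attainable in polynomial time for large $\kappa$. In particular, our results do not settle the question in Remark 1 of He et al. (2018) about the output of their descent algorithm.

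## Appendix A: Proof of Theorem 1

Call a random matrix $\mathbf N$ *$\tau$-sub-Gaussian* if $\mathbb E\exp\langle\mathbf W,\mathbf N\rangle\le\exp(\tau^2\|\mathbf W\|^2/2)$ for all $\mathbf W$. The unit sphere of $\mathbb R^{m_1}$ has a $1/4$-net with at most $9^{m_1}$ points. The operator norm of a matrix is at most twice the maximum of its bilinear form over two such nets. Hence an $m_1\times m_2$ matrix of this kind satisfies, with probability at least $1-e^{-x}$,

$$\|\mathbf N\|_{op}^2\le C\tau^2(m_1+m_2+x).\tag{A.1}$$

**Lemma A.1.** *Assume (C1), (C2) and (9). There is a constant $\gamma$ such that each fixed subsample $\mathcal I$ with $|\mathcal I|\ge n/8$ satisfies, with probability at least $1-\delta$,*

$$\gamma^{-1}\sum_{j\in U}\|g_j\|^2\le\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Big\{\sum_{j\in U}X_{ij}g_j(T_i)\Big\}^2\le\gamma\sum_{j\in U}\|g_j\|^2\tag{A.2}$$

*for all $|U|\le2\bar s$ and all $g_j\in\mathcal P_M$.*

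*Proof.* We use Theorem 1.1 of Brugiapaglia et al. (2021), which states the following. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ be independent copies of $\boldsymbol\xi\in\mathbb R^P$, whose coordinates are bounded by $B$. Let $\mathcal Z\subset\{\mathbf z:\|\mathbf z\|_1\le\sqrt u\}$, and let $\epsilon>0$ be below an absolute constant. If $N\ge CB^2\epsilon^{-2}u\log(eP)\log^2(uB^2/\epsilon)$, then with probability at least $1-2\exp\{-\epsilon^2N/(uB^2)\}$,

$$\sup_{\mathcal Z}\Big|\frac1N\sum_i\langle\mathbf z,\boldsymbol\xi_i\rangle^2-\mathbb E\langle\mathbf z,\boldsymbol\xi\rangle^2\Big|\le C\epsilon\Big(1+\sup_{\mathcal Z}\mathbb E\langle\mathbf z,\boldsymbol\xi\rangle^2\Big),$$

where $C$ is absolute.

By (C1), (9) and Chernoff's bound, with probability at least $1-\delta/2$ every cell contains between $cn/M$ and $Cn/M$ observations of $\mathcal I$. Condition on the cell memberships. In cell $l$, let $\boldsymbol\xi$ have coordinates $X_j\phi_e(MT-l+1)$, where $\phi_1,\dots,\phi_m$ are the orthonormal Legendre polynomials on $[0,1]$. These coordinates are bounded.

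Let $\mathcal Z$ consist of the unit vectors involving at most $2\bar s$ covariates, so that $u=2m\bar s$. By (C1)–(C2), the conditional mean of $\langle\mathbf z,\boldsymbol\xi\rangle^2$ lies in $[c,C]$ on $\mathcal Z$. Apply the cited theorem with a small fixed $\epsilon$. By (9), the empirical means lie in $[c/2,2C]$ in all cells, except with probability $\delta/2$.

Finally, on cell $l$ write $g_j=\sqrt M\sum_ez_{lje}\phi_e(Mt-l+1)$. Then $\sum_j\|g_j\|^2=\sum_{l,j,e}z_{lje}^2$, and summing over cells gives (A.2). ∎

From here on, condition on a design for which (A.2) holds on each subsample used. Inequality (A.2) extends coordinatewise to vector-valued functions. Let $\boldsymbol\mu_J$ stack the matrices

$$\boldsymbol\mu_j=\int\mathbf f_j\mathbf b^{\mathrm T}=\mathbf D_j\mathbf Q,\qquad\mathbf Q=\int\boldsymbol\beta\mathbf b^{\mathrm T},\qquad j\in J.$$

Then $\operatorname{rank}\boldsymbol\mu_J\le r$ and $\|\boldsymbol\mu_J\|^2=\sum_{j\in J}\|\Pi_{\mathcal V}\mathbf f_j\|^2$.

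**Lemma A.2.** *If $|S\cup J|\le2\bar s$, then $\mathbf B_h(S,J)=\boldsymbol\mu_J+\boldsymbol\Delta_h+\mathbf N_h$. Here $\mathbf N_h$ is $\tau$-sub-Gaussian with $\tau^2=8\gamma\sigma^2/n$, and $\boldsymbol\Delta_h$ depends only on the design and satisfies*

$$\|\boldsymbol\Delta_h\|^2\le C\Big(b_M+\sum_{j\in S_0\setminus(S\cup J)}\|\mathbf f_j\|^2\Big).$$

*The same holds with $M$ replaced by any $K\le M$ for which $\mathcal V\subset\mathcal P_K$.*

*Proof.* By (2), the matrix $\mathbf F(t)=(\mathbf f_1(t),\dots,\mathbf f_p(t))$ takes values in the span of at most $r$ Frobenius-orthonormal matrices $\mathbf U_\nu$, whose columns vanish outside $S_0$. Write $\mathbf F-\Pi_M\mathbf F=\sum_\nu e_\nu\mathbf U_\nu$. By (6), $\sum_\nu e_\nu(t)^2\le CM^{-2d}\sum_jL_j^2$ for every $t$.

The Cauchy–Schwarz inequality and (A.2), applied to constant functions, give

$$\frac1{|\mathcal I_h|}\sum_{i\in\mathcal I_h}\|(\mathbf F-\Pi_M\mathbf F)(T_i)\mathbf X_i\|^2\le CM^{-2d}\sum_jL_j^2\cdot\gamma r\le Cb_M.$$

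The terms $X_{ij}\Pi_M\mathbf f_j(T_i)$ of the omitted covariates have a sum whose mean square is at most $\gamma\sum_{j\in S_0\setminus(S\cup J)}\|\mathbf f_j\|^2$.

Least squares reproduces $\Pi_M\mathbf f_j$ exactly for the included covariates, and $\int(\Pi_M\mathbf f_j)\mathbf b^{\mathrm T}=\boldsymbol\mu_j$. By (A.2), the linear map from the responses to $\mathbf B_h$ has squared norm at most $\gamma/|\mathcal I_h|$. Applying this map to the two remainders gives $\boldsymbol\Delta_h$, and applying it to the errors gives $\mathbf N_h$. The argument for $K\le M$ is identical. ∎

**Lemma A.3.** *Let $\mathbf B_h=\boldsymbol\mu+\boldsymbol\Delta_h+\mathbf N_h$, $h=1,2$, be $m_1\times m_2$ matrices. Suppose that $\boldsymbol\mu$ and $\boldsymbol\Delta_h$ are fixed, $\|\boldsymbol\Delta_h\|_{op}\le\omega$, and the $\mathbf N_h$ are independent and $\tau$-sub-Gaussian. Let $\boldsymbol\Gamma$ be the smaller cross-product matrix, as in (7), and let $\boldsymbol\Gamma_0$ be the corresponding one of $\boldsymbol\mu\boldsymbol\mu^{\mathrm T}$ and $\boldsymbol\mu^{\mathrm T}\boldsymbol\mu$. For $x\ge1$, with probability at least $1-6e^{-x}$,*

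$$\|\boldsymbol\Gamma-\boldsymbol\Gamma_0\|_{op}\le\tfrac18\|\boldsymbol\mu\|_{op}^2+C\Big\{\omega^2+\tau^2\sqrt{(m_1+x)(m_2+x)}\Big\}.$$

*Proof.* By transposition, assume $m_1\le m_2$. For unit vectors $\mathbf u,\mathbf u'\in\mathbb R^{m_1}$, the vectors $\boldsymbol\xi=\mathbf N_1^{\mathrm T}\mathbf u$ and $\boldsymbol\xi'=\mathbf N_2^{\mathrm T}\mathbf u'$ are independent and $\tau$-sub-Gaussian. With $\mathbf g$ an independent standard normal vector and $t^2\tau^4\le1/2$,

$$\mathbb Ee^{t\langle\boldsymbol\xi,\boldsymbol\xi'\rangle}\le\mathbb Ee^{t^2\tau^2\|\boldsymbol\xi'\|^2/2}=\mathbb Ee^{t\tau\langle\mathbf g,\boldsymbol\xi'\rangle}\le(1-t^2\tau^4)^{-m_2/2}\le e^{m_2t^2\tau^4}.$$

Hence $|\langle\boldsymbol\xi,\boldsymbol\xi'\rangle|\le C\tau^2(\sqrt{m_2y}+y)$, except with probability $2e^{-y}$. Each of the two terms of $\mathbf u^{\mathrm T}\mathbf B_1\mathbf B_2^{\mathrm T}\mathbf u'$ that are linear in the noise has absolute value at most $C\tau(\|\boldsymbol\mu\|_{op}+\omega)\sqrt y$, with the same exceptional probability.

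Take $y=x+2m_1\log9$ and a union bound over two $1/4$-nets. Since

$$\|(\boldsymbol\mu+\boldsymbol\Delta_1)(\boldsymbol\mu+\boldsymbol\Delta_2)^{\mathrm T}-\boldsymbol\mu\boldsymbol\mu^{\mathrm T}\|_{op}\le2\omega\|\boldsymbol\mu\|_{op}+\omega^2$$

and $m_1+x\le\sqrt{(m_1+x)(m_2+x)}$, Young's inequality completes the proof. ∎

*Proof of part i.* Consider two families of pairs:

- the pairs $(S_0,J)$, with $J$ disjoint from $S_0$ and $|J|=u\le\bar s$;
- the pairs $(S,J)$, with $|S|\le s$, $J=S_0\setminus S$ and $|J|=u$.

In the second family $|S\setminus S_0|\le u$. So for each $u\ge1$, each family has at most $p^{2u}$ members. In both families $S\cup J\supset S_0$, so Lemma A.2 gives $\omega^2\le C\bar b$.

Apply Lemma A.3 with $x=3u\Lambda$. The total exceptional probability is at most $12\sum_{u\ge1}p^{2u}e^{-3u\Lambda}\le C\delta$. Outside this event, if $C_0$ is large, every pair in either family satisfies

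$$\|\boldsymbol\Gamma(S,J)-\boldsymbol\Gamma_0\|_{op}\le\tfrac18\|\boldsymbol\mu_J\|_{op}^2+\lambda_{|J|}.\tag{A.3}$$

In the first family $\boldsymbol\mu_J=\mathbf 0$, so $S_0$ is adequate. Therefore $|\widehat S|\le s$, and $|\widehat S\triangle S_0|\le2a$.

If $a=0$, (10) is trivial. Otherwise $(\widehat S,A)$ belongs to the second family. Adequacy of $\widehat S$ and (A.3) give

$$\lambda_a\ge\|\boldsymbol\Gamma(\widehat S,A)\|_{op}\ge\tfrac78\|\boldsymbol\mu_A\|_{op}^2-\lambda_a.$$

Since $\|\boldsymbol\mu_A\|^2\le r\|\boldsymbol\mu_A\|_{op}^2$, (10) follows.

*Proof of part ii.* Fix $S$ with $|S|\le s$ and $|S_0\setminus S|=u$. Apply Lemma A.2 to the whole sample, with both the fitting space and the test space equal to $\mathcal P_K$. The least squares coefficient matrix on $S$ is then $\boldsymbol\mu_S+\boldsymbol\Delta+\mathbf N$, where

$$\|\boldsymbol\Delta\|^2\le C\Big(b_K+\sum_{j\in S_0\setminus S}\|\mathbf f_j\|^2\Big).$$

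There are at most $p^{2u}$ such sets. By (A.1) with $x=3u\Lambda+t$, the bound $\|\mathbf N\|_{op}^2\le C\tau^2(sq+K+u\Lambda+t)$ holds for all of them and all $u\ge0$, except with probability $2e^{-t}$.

Let $\boldsymbol\mu_S+\mathbf W$ be the best approximation of rank at most $r$. Comparing it with $\boldsymbol\mu_S$, and using $\operatorname{rank}\mathbf W\le2r$, gives

$$\|\mathbf W\|^2\le2\langle\mathbf W,\boldsymbol\Delta+\mathbf N\rangle\le2\|\mathbf W\|\big(\|\boldsymbol\Delta\|+\sqrt{2r}\,\|\mathbf N\|_{op}\big).$$

For $S=\widehat S$, the total squared error is at most $\|\mathbf W\|^2+Cb_K+\sum_{j\in A}\|\mathbf f_j\|^2$. This proves (11). ∎

## Appendix B: Proofs of Theorems 2 and 3

With the tuning of Section 2.5, we have $b_M\le\bar b$ and $\Lambda=2\log p$. By (6), (8) and (12),

$$\|\mathbf f_j-\Pi_{\mathcal V}\mathbf f_j\|\le\tfrac12\|\mathbf f_j\|,\qquad\lambda_u\le C(u\rho_u+b).\tag{B.1}$$

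*Proof of Theorem 2.* Work on the event of Theorem 1(i). If $|\widehat S\triangle S_0|\ge k$, then $a\ge k/2$. By (10) and (B.1),

$$\tfrac34\theta\le3r\lambda_a/a\le C(\rho_a+b/a)\le2C(\rho_k+b/k).$$

This contradicts $\theta\ge C_1(\rho_k+b/k)$ when $C_1$ is large. ∎

*Proof of Theorem 3.* The constants $c,C$ in this proof do not depend on $C_2$, which is chosen large at the end.

*First stage.* Condition (12) holds because $\sigma_r(\mathbf D_j)\le\|\mathbf f_j\|$. Theorem 1(i), (B.1) and $b\le\rho_s$ give, with probability at least $1-C/p$,

$$|\widetilde S|\le s,\qquad\sum_{j\in S_0\setminus\widetilde S}\|\mathbf f_j\|^2\le Cs\rho_s.$$

Thus $\widetilde S$ contains at least half of $S_0$. Put $\boldsymbol\mu=\boldsymbol\mu_{\widetilde S}$ and $\zeta=\|\boldsymbol\mu\|_{op}$. Then $\zeta^2\ge s\theta/(4r)$.

*Second stage.* Condition on parts 1 and 2. On parts 3, 4 and 5, Lemma A.2 holds with $\|\boldsymbol\Delta_h\|^2\le Cs\rho_s$. Also

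$$\tau^2\sqrt{(sq+\Lambda)(v+\Lambda)}\le Cs\rho_s.$$

Lemma A.3 with $x=\Lambda$ therefore gives $\|\boldsymbol\Gamma-\boldsymbol\Gamma_0\|_{op}\le\zeta^2/4$, except with probability $C/p$. Since $\mathbf z$ maximizes the quadratic form of $\boldsymbol\Gamma$, we obtain $\mathbf z^{\mathrm T}\boldsymbol\Gamma_0\mathbf z\ge\zeta^2/2$.

Let $\mathbf P$ be the projection onto the row space of $\mathbf Q$, which contains the row space of $\boldsymbol\mu$. If $|\widetilde S|q>v$, then $\zeta^2/2\le\|\boldsymbol\mu\mathbf w\|^2\le\zeta^2\|\mathbf P\mathbf w\|^2$.

Otherwise $\|\boldsymbol\mu^{\mathrm T}\mathbf z\|\ge\zeta/\sqrt2$. Condition also on parts 3 and 4, and put

$$\mathbf y=\mathbf B_5^{\mathrm T}\mathbf z,\qquad\mathbf y_0=\boldsymbol\mu^{\mathrm T}\mathbf z/\|\boldsymbol\mu^{\mathrm T}\mathbf z\|.$$

A sub-Gaussian tail bound and (A.1) show that, except with probability $C/p$,

$$\|\mathbf P\mathbf y\|\ge\langle\mathbf y,\mathbf y_0\rangle\ge\frac\zeta{\sqrt2}-C\sqrt{s\rho_s}-C\tau\sqrt\Lambda\ge\frac\zeta2,\qquad\|\mathbf y\|^2\le C\{\zeta^2+\tau^2(v+\Lambda)\}.$$

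In both cases,

$$\|\mathbf P\mathbf w\|^2\ge c\min\Big\{1,\frac{ns\theta}{\sigma^2(\kappa+\log p)}\Big\}.\tag{B.2}$$

*Third stage.* Let $j\in S_0$. Viewed as an operator from $L_2[0,1]$ to $\mathbb R^q$, the function $\mathbf f_j$ has the singular values of $\mathbf D_j$. By (6) and the hypothesis, $\|\mathbf f_j-\Pi_{\mathcal V}\mathbf f_j\|\le\sigma_r(\mathbf D_j)/2$. Weyl's inequality gives $\sigma_r(\boldsymbol\mu_j)\ge\sqrt\theta/2$. In particular, $\boldsymbol\mu_j$ and $\mathbf Q$ have the same row space.

Let $\mathcal V'$ be the span of $\mathbf w^{\mathrm T}\mathbf b$. By (B.2),

$$\|\Pi_{\mathcal V'}\mathbf f_j\|^2=\|\boldsymbol\mu_j\mathbf w\|^2\ge c\min\Big\{\theta,\frac{ns\theta^2}{\sigma^2(\kappa+\log p)}\Big\}\ge cC_2\rho_\infty.$$

The last step uses $s\rho_s^2\ge\sigma^4(q+\log p)(\kappa+\log p)/n^2$ and $\rho_\infty\le\sigma^2(q+\log p)/n$.

Parts 6 and 7 are independent of $\mathcal V'$, so Theorem 1(i) applies to them conditionally. Their critical values satisfy $\lambda_u\le Cu\rho_\infty$. If $a\ge1$ relevant covariates were missed, (10) would give $acC_2\rho_\infty\le Ca\rho_\infty$, which is false for large $C_2$. Hence $a=0$, and the output is $S_0$. ∎

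## Appendix C: Proof of Theorem 4

We combine the second moment method for sign mixtures (Ingster and Suslina, 2003) with Fano's inequality.

**Lemma C.1.** *Let $\mathbf u\in\{\pm1\}^{m_1}$ and $\mathbf z\in\{\pm1\}^{m_2}$ be independent and uniform, and let $\mathbf G$ be an independent standard Gaussian matrix. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the law of $\{\mathcal E/(m_1m_2)\}^{1/2}\mathbf u\mathbf z^{\mathrm T}+\mathbf G$ from that of $\mathbf G$. If $y\ge1$, $0<\eta\le1/4$ and $\mathcal E^2\le\eta^2(m_1+y)(m_2+y)$, then $\mathrm{KL}\le\eta y$.*

*Proof.* Convexity gives $\mathrm{KL}\le\mathcal E/2$. With primes denoting independent copies, the bound $\mathrm{KL}\le\log(1+\chi^2)$ gives

$$e^{\mathrm{KL}}\le\mathbb E\exp\Big\{\frac{\mathcal E\langle\mathbf u,\mathbf u'\rangle\langle\mathbf z,\mathbf z'\rangle}{m_1m_2}\Big\}\le\mathbb E\exp\Big\{\frac{\mathcal E^2\langle\mathbf z,\mathbf z'\rangle^2}{2m_1m_2^2}\Big\}.$$

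Since $|\langle\mathbf z,\mathbf z'\rangle|\le m_2$, we get $\mathrm{KL}\le\mathcal E^2/(2m_1)$. By symmetry, $\mathrm{KL}\le\mathcal E^2/(2m_2)$.

The variable $\langle\mathbf z,\mathbf z'\rangle/\sqrt{m_2}$ is 1-sub-Gaussian. So if $t=\mathcal E^2/(m_1m_2)\le1/2$, we also have $\mathrm{KL}\le-\frac12\log(1-t)\le t$.

By hypothesis, $\mathcal E^2\le4\eta^2\max\{y^2,m_1y,m_2y,m_1m_2\}$. The four bounds above cover the four possible maxima, in that order. ∎

*Proof of Theorem 4.* Put $g=2k-1$ if $r\ge2$, and $g=s$ if $r=1$. In both cases $2k-1\le g\le\min(2k,s)$.

*The prior.* Let $\varphi$ be a smooth function with compact support in $(0,1)$ and $\int\varphi^2=1$. For a power of two $K_1$ and $\mathbf z\in\{\pm1\}^{K_1}$, define

$$\beta_{\mathbf z}(t)=\sum_{l=1}^{K_1}z_l\,\varphi(K_1t-l+1).$$

This function has norm one and Hölder constant at most $C'K_1^d$, for a constant $C'\ge1$. Choose the largest $K_1$ with $C'K_1^d\le\kappa^d$. If none is at least 2, take instead $K_1=1$ and $\varphi\equiv1$. In either case $c\kappa\le K_1\le M$.

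Give each of the first $s-g$ covariates the constant coefficient function $\sqrt{\theta/q}\,\mathbf 1$. Among the other covariates, form $g$ disjoint blocks of size $N=\lfloor p/s\rfloor$. This is possible because $gp/s\le p-s+g$.

Draw a set $J$ by choosing one index uniformly from each block. For $j\in J$, put $\mathbf f_j=\sqrt{\theta/q}\,\mathbf u_j\beta_{\mathbf z}$, where $\mathbf z$ and the $\mathbf u_j\in\{\pm1\}^q$ are independent and uniform. All remaining coefficient functions are zero. The resulting functions span a space of dimension at most $r$, and they satisfy (12) because $\kappa^d\sqrt\theta\le L$.

*The information.* Condition on a design satisfying (A.2) on the whole sample, and subtract the known contribution of the first $s-g$ covariates. Given $J$, the stacked responses have mean $\mathbf Z_J\mathbf c$. Here $\mathbf c$ is the vectorization of $\{\theta/(qK_1)\}^{1/2}\mathbf u\mathbf z^{\mathrm T}$, with $\mathbf u$ stacking the $\mathbf u_j$. The matrix $\mathbf Z_J$ is the design matrix for the basis $\sqrt{K_1}\varphi(K_1t-l+1)$.

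These basis functions lie on separate cells. Comparison with piecewise constant functions in (A.2) therefore gives $\|\mathbf Z_J\|_{op}^2\le\gamma'n$, where $\gamma'=\gamma\sup\varphi^2$.

Put $\tau_0^2=\sigma^2/(\gamma'n)$. The responses can be generated from $\mathbf c+\tau_0\operatorname{vec}(\mathbf G)$ by multiplying by $\mathbf Z_J$ and adding independent Gaussian noise with covariance $\sigma^2\mathbf I-\tau_0^2\mathbf Z_J\mathbf Z_J^{\mathrm T}\succeq\mathbf 0$. When $\mathbf c=\mathbf 0$, this produces the pure noise law $P_0$, whatever $J$ is.

Let $P_J$ be the law of the responses given $J$. By data processing, $\mathrm{KL}(P_J\|P_0)$ is at most the divergence in Lemma C.1 with

$$m_1=gq,\qquad m_2=K_1,\qquad\mathcal E=g\theta/\tau_0^2.$$

Take $y=k\log N$. For large $p$ we have $\log N\ge\frac12(1-\alpha)\log p$. Hence $\theta\le c_1\rho_k$ implies

$$\mathcal E^2\le Cc_1^2(kq+k\log p)(\kappa+k\log p)\le\frac{(m_1+y)(m_2+y)}{16^2}$$

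when $c_1$ is small. The mutual information $I$ between $J$ and the responses therefore satisfies $I\le\max_J\mathrm{KL}(P_J\|P_0)\le y/16$.

*The error probability.* Suppose that a fixed set makes fewer than $k$ errors. Then its intersection with at least $g-k+1\ge k$ of the blocks is exactly the chosen index. The prior probability of this event is at most

$$\pi=\binom gkN^{-k}\le(4/N)^k.$$

Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) bounds the success probability of any selector by $(I+\log2)/\log(1/\pi)$. Once $N\ge2^{16}$, this is at most

$$\frac{k(\log N)/16+\log2}{k(\log N)/2}\le\frac14.$$

The design event has probability at least $1-1/p\ge3/4$. Thus the probability of at least $k$ errors, averaged over the prior, is at least $9/16$. ∎
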